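\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Solving Scalar Convex Control Problems with Bilateral State Constraints via Reflected Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Huong, Yao, and Yen applied the maximum principle to a five-parameter linear control problem with bilateral state constraints and listed at most two candidates for its local solutions. We describe all solutions of every feasible convex finite horizon problem with one state variable, a compact control set, continuous moving state bounds, and dynamics and running cost that are Lipschitz in the state and integrable in time. The least and the greatest optimal trajectories are given by pointwise inf--max and sup--min formulas. These involve only Cauchy problems for the Hamiltonian system, in which the state is reflected at the bounds and the adjoint variable is absolutely continuous. No measure multiplier, constraint qualification, or strict convexity is needed. The formulas are in closed form when the dynamics does not depend on the state and the running cost depends on it only through a linear term. The five-parameter problem has exactly one local solution, which we give explicitly. For some parameters, it is absent from the earlier list.

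\smallskip
\noindent{\bf Keywords:} Convex optimal control, bilateral state constraint, Hamiltonian system, Skorokhod reflection, synthesis of optimal processes.

\smallskip
\noindent{\bf 2020 Mathematics Subject Classification:} 49K15, 49J15, 49L20.
\end{quote}

\section{Introduction}

State constraints occur in most models of growth, storage, and resource use, and they make explicit solutions hard to obtain. The maximum principle for such models contains an unknown measure carried by the unknown set of contact times; see \cite{HSV} and \cite[Chapter~9]{Vinter}. To apply it, one usually has to find the order of the interior and boundary arcs first. For problems with one state variable which are regular, that is, strictly convex in the control, Phu \cite{Phu} developed a method for this purpose.

Huong, Yao, and Yen \cite{HYY1,HYY2} examined an irregular problem originating in \cite[Example~1]{BCF}. Its version with bilateral constraints, called $(FP_3)$, is
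\begin{equation}\label{FP3}
\begin{gathered}
\text{Minimize}\ \ -\int_{t_0}^T e^{-\lambda t}\big(x(t)+u(t)\big)\,dt\\
\text{subject to}\quad \dot x=-au,\quad x(t_0)=x_0,\quad |u|\le1,\quad |x|\le 1,
\end{gathered}
\end{equation}
where $a>\lambda>0$, $T>t_0\ge0$, and $|x_0|\le1$. The main result of \cite{HYY2}, stated there as Theorems~3.8--3.13, lists one or two candidates for a local solution in each parameter region. Its proof relies on the exponential weight and on the constancy of the bounds.

Several other lines of work are close to ours. Convex problems with state constraints were treated by Rockafellar \cite{R72} through adjoint arcs of bounded variation. Rockafellar and Wolenski \cite{RWo} proved that, without state constraints, the Hamiltonian flow transports the subgradients of the value function. Hermosilla and Wolenski \cite{HW} extended this method of characteristics to state constraints, again with arcs of bounded variation; see \cite{DHS} for discrete time. These results hold in any dimension, but in the constrained case the measure remains an unknown. For scalar storage problems whose cost does not depend on the state, the multiplier can be built arc by arc. This was done in discrete time by Cruise, Flatley, Gibbens, and Zachary \cite{CFGZ}, and by Flatley, MacKay, and Waterson \cite{FMW} in continuous time, with piecewise continuous controls and piecewise differentiable multipliers. Pointwise min--max formulas are known for discrete total variation denoising \cite{Ch,GC}.

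The present paper shows that, for convex problems with one state variable, the measure can be dispensed with. When a solution of the Hamiltonian system meets a bound, we leave the adjoint equation unchanged and reflect the state. The resulting \emph{reflected extremals} are in general not trajectories of the control system, yet they determine all optimal processes. We assume a compact control set, continuous bounds, and jointly convex data that are Lipschitz in the state and integrable in time; see (A1)--(A4) in Section~\ref{main}. Our results are the following.
\begin{itemize}
\item Theorem~\ref{Thm-main} expresses the least and the greatest optimal trajectories through forward and backward reflected extremals. It also characterizes all optimal processes, and gives a necessary and sufficient condition for the optimal trajectory to be unique.
\item Theorem~\ref{Thm-closed} gives closed formulas when the dynamics is independent of the state and the running cost contains it only through a linear term. This covers \eqref{FP3} with arbitrary integrable weights, a variable positive speed, and moving bounds.
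\item Theorem~\ref{Thm-FP3} gives the unique local solution of $(FP_3)$ by one formula. It also corrects the list in \cite{HYY2}; see Remark~\ref{correction}.
\end{itemize}

The proofs borrow the explicit formula for two-sided reflection \cite{KLRS,BKR}, the preservation of monotonicity by concave--convex Hamiltonian systems \cite{RWo}, and Moreau's catching-up scheme \cite{Moreau}. Clipping a derivative at each step of a scalar dynamic program is also a familiar device; see, e.g., \cite{Johnson}. What is new, to our knowledge, is that reflected extremals describe exactly the subgradients of the state constrained value functions (Proposition~\ref{flow}), together with the resulting synthesis.

Section~\ref{background} collects the tools. Section~\ref{main} contains the results and their proofs, and Section~\ref{conclusions} discusses their scope.

Compared with \cite{HYY2,FMW}, no analysis of the junction times is required, and the state may enter nonlinearly. Compared with the approach through measures, the synthesis remains valid when no normal multiplier exists (Example~\ref{abnormal}).

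\section{Background Materials}\label{background}

\subsection{Notations and Definitions}

Put $I=[t_0,T]$, where $t_0<T$. A \emph{segment} is a nonempty compact interval, possibly a point. The projection onto a segment $K$ is denoted by $\Pi_K$, and $\iota_K$ is the function equal to $0$ on $K$ and to $+\infty$ elsewhere.

Let $\mathcal C$ be the class of proper lower semicontinuous convex functions $\phi:\R\to\R\cup\{+\infty\}$ with bounded domain. We write $\phi-p\,\cdot$ for the function $\xi\mapsto\phi(\xi)-p\xi$. Thus $p$ belongs to the subdifferential $\partial\phi(\xi)$ if and only if $\xi\in\argmin(\phi-p\,\cdot)$. The graph of $\partial\phi$ is maximal monotone \cite[Theorem~12.17]{RW}.

For $\phi\in\mathcal C$, the set $\argmin\phi$ is a segment. On its domain, $\phi$ decreases strictly to the left of this segment and increases strictly to the right of it. Hence, for each segment $K$ meeting $\dom\phi$,
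\begin{equation}\label{clip}
\argmin(\phi+\iota_K)=\Pi_K(\argmin\phi).
\end{equation}

\subsection{Reflection in a Moving Segment}

Let $K(t)=[\alpha(t),\beta(t)]$, where $\alpha\le\beta$ are continuous on $I$. The next statement is the case of continuous data in a theorem of Burdzy, Kang, and Ramanan.

\begin{Theorem}[{See \cite[Theorem~2.6]{BKR}}]\label{reflection}
For $\xi\in K(t_0)$ and $v\in L^1(I)$, there is exactly one continuous function $X=\Gamma(\xi,v)$ such that $X(t_0)=\xi$, $X(t)\in K(t)$ for all $t$, and the correction $k(t):=X(t)-\int_{t_0}^tv$ is nondecreasing on every interval where $X<\beta$ and nonincreasing on every interval where $X>\alpha$. It is given by
\begin{equation}\label{Gamma}
\Gamma(\xi,v)(t)=\min_{s\in[t_0,t]}\max\Big\{\beta_\xi(s)+\int_s^tv,\ \max_{r\in[s,t]}\Big(\alpha(r)+\int_r^tv\Big)\Big\},
\end{equation}
where $\beta_\xi(t_0)=\xi$ and $\beta_\xi=\beta$ on $(t_0,T]$.
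\end{Theorem}

The backward reflection from $\eta\in K(T)$ is obtained by reversing time:
\begin{equation}\label{Gamma*}
\Gamma^*(\eta,v)(t)=\min_{s\in[t,T]}\max\Big\{\beta^\eta(s)-\int_t^sv,\ \max_{r\in[t,s]}\Big(\alpha(r)-\int_t^rv\Big)\Big\},
\end{equation}
where $\beta^\eta(T)=\eta$ and $\beta^\eta=\beta$ on $[t_0,T)$. By these formulas, $\Gamma$ is nondecreasing in $\xi$ and $v$, while $\Gamma^*$ is nondecreasing in $\eta$ and nonincreasing in $v$. Moreover,
\begin{equation}\label{Lip}
|\Gamma(\xi,v)(t)-\Gamma(\xi,v')(t)|\le\int_{t_0}^t|v-v'|.
\end{equation}

\subsection{Selection and Closure}

We use two standard facts; see \cite[Chapter~14]{RW} and \cite[Chapter~2]{Vinter}. The second follows from the theorems of Dunford--Pettis and Mazur.
\begin{enumerate}[\rm (F1)]
\item Let $U\subset\R^m$ be compact, and let $\psi,\psi':I\times U\to\R$ be measurable in $t$ and continuous in $u$. If the sets $\{u\in U:\psi(t,u)\le0\}$ are nonempty for a.e.\ $t$, then a minimizer of $\psi'(t,\cdot)$ over them can be selected measurably.
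\item A sequence of measurable functions $z_n:I\to\R^2$ with a common integrable bound has a subsequence converging weakly in $L^1$, and the primitives of that subsequence converge uniformly. If the sets $Q(t)$ are closed and convex and $\operatorname{dist}(z_n(t),Q(t))\to0$ a.e., then the weak limit belongs to $Q(t)$ a.e.
\end{enumerate}

\section{Convex Control Problems with Bilateral State Constraints}\label{main}

Let $(CP)$ be the problem
\[
\text{Minimize}\ \ J(x,u)=g_0(x(t_0))+\int_{t_0}^TL(t,x(t),u(t))\,dt+g_1(x(T))
\]
over $x\in W^{1,1}(I,\R)$ and measurable functions $u:I\to U$, called \emph{controls}, satisfying
\begin{equation}\label{system}
\begin{cases}
\dot x(t)=f(t,x(t),u(t)),&\text{a.e. }t,\\
x(t)\in K(t)=[\alpha(t),\beta(t)],&\text{for all }t.
\end{cases}
\end{equation}
A pair satisfying \eqref{system} on $I$, or on a subsegment of $I$, is a \emph{feasible process} there. A \emph{local solution} is a feasible process $(\bar x,\bar u)$ of finite cost which minimizes $J$ among the feasible processes with $\|x-\bar x\|_{W^{1,1}}$ small. The following assumptions hold throughout.
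\begin{enumerate}
\item[(A1)] The set $U\subset\R^m$ is nonempty and compact. The functions $\alpha\le\beta$ are continuous, with values in an open interval $O$.
\item[(A2)] The functions $f,L:I\times O\times U\to\R$ are measurable in $t$ and continuous in $(x,u)$. For some $\kappa\in L^1(I)$, both are $\kappa(t)$-Lipschitz in $x$ and bounded by $\kappa(t)$ in absolute value.
\item[(A3)] For each $t$, the set $E(t)=\{(x,f(t,x,u),r):x\in O,\ u\in U,\ r\ge L(t,x,u)\}$ is convex.
\item[(A4)] One has $g_0,g_1\in\mathcal C$, $\dom g_0\subset K(t_0)$, and $\dom g_1\subset K(T)$. Some feasible process has finite cost.
\end{enumerate}
A fixed initial state corresponds to $g_0=\iota_{\{x_0\}}$, and a free terminal state to $g_1=\iota_{K(T)}$. The two bounds may touch. Condition (A3) holds if $U$ is convex, $f$ is affine in $(x,u)$, and $L$ is convex in $(x,u)$. It also holds for the growth model $f=u\phi(x)-\ell x$, $L=-e^{-\lambda t}(1-u)\phi(x)$, $U=[0,1]$, with a concave production function $\phi\ge0$.

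Define
\[
\mathcal H(t,x,p,u)=pf(t,x,u)-L(t,x,u),\qquad H(t,x,p)=\max_{u\in U}\mathcal H(t,x,p,u).
\]
The function $H$ is measurable in $t$, continuous in $(x,p)$, convex in $p$ and, by (A3), concave in $x$. So the map
\[
G(t,x,p)=\partial_pH(t,x,p)\times\partial_x(-H)(t,x,p)
\]
has nonempty compact convex values, and $G(t,\cdot,\cdot)$ has closed graph over $O\times\R$. By (A2),
\begin{equation}\label{bound}
|v|\le\kappa(t),\quad |w|\le\kappa(t)(1+|p|)\qquad\text{for }(v,w)\in G(t,x,p).
\end{equation}
If $(v_j,w_j)\in G(t,x_j,p_j)$ for $j=1,2$, then adding the four subgradient inequalities gives
\begin{equation}\label{mono}
(v_1-v_2)(p_1-p_2)+(w_1-w_2)(x_1-x_2)\ge0.
\end{equation}

\subsection{Solution Existence}

The arguments of this subsection are standard. We include them in the form needed later.

\begin{Lemma}\label{closure}
Let $y,y_1,y_2,\dots$ be measurable $O$-valued functions and let $u_1,u_2,\dots$ be controls, all defined on a subsegment of $I$.
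\begin{enumerate}[\rm (a)]
\item If $y=(1-\nu)y_1+\nu y_2$ with $\nu\in[0,1]$, then there is a control $u$ such that, a.e.,
\begin{align*}
f(\cdot,y,u)&=(1-\nu)f(\cdot,y_1,u_1)+\nu f(\cdot,y_2,u_2),\\
L(\cdot,y,u)&\le(1-\nu)L(\cdot,y_1,u_1)+\nu L(\cdot,y_2,u_2).
\end{align*}
\item If $y_n\to y$ pointwise, then there is a control $u$ such that, along a subsequence, $f(\cdot,y_n,u_n)\to f(\cdot,y,u)$ weakly in $L^1$ and $\int L(\cdot,y,u)\le\lim\int L(\cdot,y_n,u_n)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Assertion (a) follows from (A3) and (F1). For (b), the set $Q(t)=\{(v,r):(y(t),v,r)\in E(t)\}$ is closed and convex. Its distance from $(f,L)(t,y_n(t),u_n(t))$ is at most $2\kappa(t)|y_n(t)-y(t)|$. Apply (F2) and then (F1).
\end{proof}

Consider the value functions
\begin{align*}
V_t(\xi)&=\inf\Big\{g_0(x(t_0))+\int_{t_0}^tL(s,x,u)\,ds:\ (x,u)\text{ feasible on }[t_0,t],\ x(t)=\xi\Big\},\\
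W_t(\xi)&=\inf\Big\{\int_t^TL(s,x,u)\,ds+g_1(x(T)):\ (x,u)\text{ feasible on }[t,T],\ x(t)=\xi\Big\}.
\end{align*}

\begin{Proposition}\label{existence}
Problem $(CP)$ has a global solution, and every local solution is global. The set of optimal trajectories is convex and has a least element $x^-$ and a greatest element $x^+$. For each $t\in I$, the functions $V_t,W_t$ belong to $\mathcal C$, their finite values are attained, and
\begin{equation}\label{S}
S(t):=[x^-(t),x^+(t)]=\argmin(V_t+W_t).
\end{equation}
\end{Proposition}

\begin{proof}
Feasible trajectories are uniformly bounded and equicontinuous. The Arzel\`a--Ascoli theorem and Lemma~\ref{closure}(b) therefore give the attainment of all the finite infima, the lower semicontinuity of $V_t,W_t$, and the compactness of the set of optimal trajectories in $C(I)$. By (A2) and (A4), $V_t$ and $W_t$ are proper.

By Lemma~\ref{closure}(a), a convex combination of two feasible trajectories is feasible, with a control whose cost is at most the same combination of the two costs. Hence $V_t$, $W_t$, and the set of optimal trajectories are convex, and local solutions are global.

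Let $(x_1,u_1)$ and $(x_2,u_2)$ be optimal. Interchange them on the set $\{x_1<x_2\}$. Since $\dot x_1=\dot x_2$ a.e.\ on $\{x_1=x_2\}$, this gives feasible processes with trajectories $\max\{x_1,x_2\}$ and $\min\{x_1,x_2\}$. The sum of the costs is unchanged, so both are optimal. An optimal trajectory maximizing (resp., minimizing) $\int_Ix$ is thus the greatest (resp., least) one. Finally, concatenating processes at $t$ shows that $\argmin(V_t+W_t)$ is the set of values of the optimal trajectories at $t$.
\end{proof}

\subsection{Necessary and Sufficient Optimality Conditions}

\begin{Definition}
Let $X$ be continuous, $P$ absolutely continuous, and $v$ integrable on a subsegment of $I$, with
\[
(v(s),\dot P(s))\in G(s,X(s),P(s))\quad\text{a.e.}
\]
We call $(X,P)$ a \emph{forward reflected extremal} on $[t_0,t]$ if
\[
X=\Gamma(X(t_0),v),\qquad P(t_0)\in\partial g_0(X(t_0)),
\]
and a \emph{backward reflected extremal} on $[t,T]$ if
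\[
X=\Gamma^*(X(T),v),\qquad -P(T)\in\partial g_1(X(T)).
\]
Let $F(t,p)$ be the set of values $X(t)$ of the forward reflected extremals on $[t_0,t]$ with $P(t)=p$. Let $B(t,p)$ be the same set for the backward reflected extremals on $[t,T]$.
\end{Definition}

Each of the two systems has a boundary condition at one end only. We first show that reflection does not destroy the monotonicity expressed by \eqref{mono}.

\begin{Lemma}\label{monotone}
Any two forward reflected extremals on $[t_0,t]$ satisfy
\[
(X_1(t)-X_2(t))(P_1(t)-P_2(t))\ge0.
\]
\end{Lemma}

\begin{proof}
Put $\omega=(X_1-X_2)(P_1-P_2)$. Then $\omega(t_0)\ge0$, since $\partial g_0$ is monotone. Suppose that $\omega(t)<0$, and let $s<t$ be the last zero of $\omega$. After renumbering, $X_1>X_2$ and $P_1<P_2$ on $(s,t]$. There we have $X_1>\alpha$ and $X_2<\beta$. So the difference $k_1-k_2$ of the corrections is nonincreasing on $[s,t]$. Integration by parts gives
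\[
\omega(t)=\int_s^t\big[(v_1-v_2)(P_1-P_2)+(\dot P_1-\dot P_2)(X_1-X_2)\big]dr+\int_s^t(P_1-P_2)\,d(k_1-k_2).
\]
Both integrals are nonnegative, the first one by \eqref{mono}. This is a contradiction.
\end{proof}

The next proposition is the key step.

\begin{Proposition}\label{flow}
For all $t\in I$ and $p\in\R$,
\[
F(t,p)=\argmin(V_t-p\,\cdot),\qquad B(t,p)=\argmin(W_t+p\,\cdot).
\]
\end{Proposition}

\begin{proof}
Reversing time changes the data to $-f(-s,\cdot,\cdot)$, $L(-s,\cdot,\cdot)$, $K(-s)$, and interchanges $g_0$ and $g_1$. It preserves (A1)--(A4), and the new Hamiltonian is $H(-s,x,-p)$. Backward reflected extremals $(X,P)$ correspond to the forward ones $(X(-s),-P(-s))$ of the new problem. So it suffices to prove the first equality. It is trivial for $t=t_0$; let $t>t_0$.

By Lemma~\ref{monotone}, the set $\{(\xi,p):\xi\in F(t,p)\}$ is monotone. Since the graph of $\partial V_t$ is maximal monotone, we need only show that this set contains it. Fix $\pi\in\partial V_t(\xi)$. We construct a forward reflected extremal ending at $(\xi,\pi)$.

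\smallskip
{\bf Step 1:} \emph{Discrete problems.} Divide $[t_0,t]$ into $n$ equal segments $I_i=[s_i,s_{i+1}]$. The dependence on $n$ is often suppressed below. Put
\[
\kappa_i=\int_{I_i}\kappa,\qquad M=\int_I\kappa,\qquad\delta_n=\max_i\kappa_i,\qquad\varepsilon_n=e^M\delta_n,
\]
and $K_i=[\alpha(s_i)-\varepsilon_n,\beta(s_i)+\varepsilon_n]$. Then $\varepsilon_n\to0$, and we take $n$ so large that all $K_i$ lie in $O$. A \emph{chain} consists of a control $u$ and points $y_i\in K_i$, $0\le i\le n$, with
\begin{equation}\label{Euler}
y_{i+1}=y_i+\int_{I_i}f(s,y_i,u(s))\,ds.
\end{equation}
Its cost is $g_0(y_0)+\sum_i\int_{I_i}L(s,y_i,u(s))\,ds$.

Let $(x,u)$ attain $V_t(\xi)$. Use \eqref{Euler} with this control and $y_0=x(t_0)$. The errors $e_i=|y_i-x(s_i)|$ satisfy $e_{i+1}\le e_i+\kappa_i(e_i+\delta_n)$. By induction,
\[
e_i+\delta_n\le\delta_n\prod_{j<i}(1+\kappa_j)\le\varepsilon_n.
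\]
We thus obtain a chain with $|y_n-\xi|\le\varepsilon_n$ and cost at most $V_t(\xi)+M\varepsilon_n$.

Define $\varphi_0=g_0$ and $\varphi_{i+1}=\widetilde\varphi_{i+1}+\iota_{K_{i+1}}$, where
\[
\widetilde\varphi_{i+1}(\eta)=\inf_{y\in O,\ u(\cdot)}\Big\{\varphi_i(y)+\int_{I_i}L(s,y,u)\,ds:\ y+\int_{I_i}f(s,y,u)\,ds=\eta\Big\}.
\]
These functions are bounded below, and they are proper because of the chain just found. By Lemma~\ref{closure}, applied to constant states, they belong to $\mathcal C$ and their finite values are attained. Also, $\varphi_n(\eta)$ is the least cost of a chain ending at $\eta$.

Put $\psi(\eta)=\frac12(\eta-\xi-\pi)^2$, so that $\xi$ is the unique minimizer of $V_t+\psi$. Let $\xi_n$ minimize $\varphi_n+\psi$. Then $\pi_n:=\xi+\pi-\xi_n\in\partial\varphi_n(\xi_n)$, and
\begin{equation}\label{limsup}
\limsup_n\,(\varphi_n+\psi)(\xi_n)\le(V_t+\psi)(\xi).
\end{equation}
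Take a cheapest chain ending at $\xi_n$, with control $u_n$, and regard its points as a step function $y^n$. This function differs by at most $\delta_n$ from a primitive of $f(\cdot,y^n,u_n)$. So each subsequence of $(y^n)$ has a further subsequence converging uniformly to a continuous function with values in $K(\cdot)$. By Lemma~\ref{closure}(b), the limit is a feasible trajectory. The same lemma and \eqref{limsup} show that its endpoint $\xi'$ satisfies $(V_t+\psi)(\xi')\le(V_t+\psi)(\xi)$. Hence $\xi'=\xi$, and therefore $(\xi_n,\pi_n)\to(\xi,\pi)$.

\smallskip
{\bf Step 2:} \emph{Discrete extremals.} Starting from $(x_n,p_n)=(\xi_n,\pi_n)$, we construct pairs with $p_i\in\partial\varphi_i(x_i)$ by backward induction. Suppose that $p_{i+1}\in\partial\varphi_{i+1}(x_{i+1})$. By \eqref{clip}, $x_{i+1}=\Pi_{K_{i+1}}(\eta)$ for some minimizer $\eta$ of $\widetilde\varphi_{i+1}-p_{i+1}\,\cdot$. Let $(x_i,u)$ attain $\widetilde\varphi_{i+1}(\eta)$. This pair minimizes
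\[
\varphi_i(y)-p_{i+1}y-\int_{I_i}\mathcal H(s,y,p_{i+1},u(s))\,ds
\]
over all $y\in O$ and all controls. In view of (F1), this has two consequences.

First, $u(s)$ maximizes $\mathcal H(s,x_i,p_{i+1},\cdot)$ for a.e.\ $s\in I_i$. Thus $v^n(s):=f(s,x_i,u(s))$ belongs to $\partial_pH(s,x_i,p_{i+1})$.

Second, $x_i$ minimizes $\varphi_i-p_{i+1}\cdot{}+\Phi$, where $\Phi(y)=-\int_{I_i}H(s,y,p_{i+1})\,ds$ is finite and convex on $O$. By the sum rule, there is $\gamma\in\partial\Phi(x_i)$ with $p_i:=p_{i+1}-\gamma\in\partial\varphi_i(x_i)$. By dominated convergence, the left and right derivatives of $\Phi$ at $x_i$ are the integrals of those of $-H(s,\cdot,p_{i+1})$. A suitable convex combination $w^n(s)$ of the latter two therefore has integral $\gamma$ over $I_i$.

We have obtained
\begin{gather}
(v^n(s),w^n(s))\in G(s,x_i,p_{i+1})\quad\text{for a.e. }s\in I_i,\label{d1}\\
x_{i+1}=\Pi_{K_{i+1}}\Big(x_i+\int_{I_i}v^n\Big),\qquad p_{i+1}=p_i+\int_{I_i}w^n.\label{d2}
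\end{gather}
The pair with index $0$ lies on the graph of $\partial g_0$.

\smallskip
{\bf Step 3:} \emph{Passage to the limit.} By \eqref{bound}, $1+|p_i|\le(1+\kappa_i)(1+|p_{i+1}|)$. Hence $1+|p_i|\le e^M(1+|\pi_n|)$, and the functions $(v^n,w^n)$ have a common integrable bound. Along a subsequence, they converge weakly to some $(v,w)$, and the step functions with values $p_i$ converge uniformly to an absolutely continuous $P$ with $\dot P=w$.

Put $\Psi^n(s)=\int_{t_0}^sv^n$, $k_i=x_i-\Psi^n(s_i)$, and $C_i=K_i-\Psi^n(s_i)$. Then $k_i\in C_i$ and $k_{i+1}=\Pi_{C_{i+1}}(k_i)$. Let $\varpi$ be a nondecreasing modulus of continuity common to all the functions $\alpha-\Psi^n$ and $\beta-\Psi^n$. Fix $i<j$ and put $d=\varpi(s_j-s_i)$. Each of $C_i,\dots,C_j$ meets $[k_i-d,k_i+d]$, so the projection onto it maps this segment into itself. Consequently,
\[
|k_j-k_i|\le\varpi(s_j-s_i).
\]
By the Arzel\`a--Ascoli argument, the step functions with values $k_i$ converge uniformly, along a further subsequence, to a continuous function $k$. Those with values $x_i$ then converge uniformly to $X=k+\int_{t_0}^{\cdot}v$, and $X(s)\in K(s)$ for all $s$.

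Suppose that $X<\beta$ on a segment. For large $n$, every node $s_i$ in it satisfies $x_i<\max K_i$, so $k_i\ge k_{i-1}$ by \eqref{d2} whenever $i\ge1$. Thus $k$ is nondecreasing on that segment. Likewise, $k$ is nonincreasing on each segment where $X>\alpha$. By Theorem~\ref{reflection}, $X=\Gamma(X(t_0),v)$.

As $G(s,\cdot,\cdot)$ is locally bounded and has closed graph, \eqref{d1} shows that the distance from $(v^n(s),w^n(s))$ to $G(s,X(s),P(s))$ tends to zero a.e. By (F2), $(v,\dot P)\in G(s,X,P)$ a.e. The graph of $\partial g_0$ is closed, so $P(t_0)\in\partial g_0(X(t_0))$. Finally, $(X(t),P(t))=(\xi,\pi)$ by Step~1.
\end{proof}

In particular, $F(t,p)$ and $B(t,p)$ are segments. Denote their left endpoints by $F^-(t,p)$, $B^-(t,p)$ and their right endpoints by $F^+(t,p)$, $B^+(t,p)$. We can now state the main result.

\begin{Theorem}\label{Thm-main}
Assume {\rm (A1)--(A4)}. Then the local and the global solutions of $(CP)$ coincide, and the following assertions hold.
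\begin{enumerate}[\rm (a)]
\item The least and the greatest optimal trajectories are given, at every $t\in I$, by
\begin{equation}\label{formula}
\begin{aligned}
x^-(t)&=\inf_{p\in\R}\max\{F^-(t,p),B^-(t,p)\},\\
x^+(t)&=\sup_{p\in\R}\min\{F^+(t,p),B^+(t,p)\}.
\end{aligned}
\end{equation}
\item If $F(t,p)\cap B(t,p)$ is nonempty, then it equals $[x^-(t),x^+(t)]$. For each $t$ in $D:=\{t\in I:x^-(t)<x^+(t)\}$, it is nonempty for exactly one value $p=q(t)$. Hence the optimal trajectory is unique if and only if none of these intersections contains two points.
\item A feasible process $(x,u)$ is optimal if and only if
\begin{enumerate}[\rm (i)]
\item $x^-\le x\le x^+$ on $I$;
\item for a.e.\ $t\in D$, $u(t)$ maximizes $\mathcal H(t,x(t),q(t),\cdot)$ over $U$;
\item for a.e.\ $t\in I\setminus D$, $u(t)$ minimizes $L(t,x(t),\cdot)$ over $\{u'\in U:f(t,x(t),u')=\dot x(t)\}$.
\end{enumerate}
\end{enumerate}
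\end{Theorem}

\begin{proof}
The first statement is part of Proposition~\ref{existence}. We use \eqref{S} and Proposition~\ref{flow} throughout.

(a) Put $\xi=x^+(t)$. Suppose that $\eta:=\min\{F^+(t,p),B^+(t,p)\}>\xi$ for some $p$. Both $V_t-p\,\cdot$ and $W_t+p\,\cdot$ are nonincreasing on $[\xi,\eta]$. Then $\eta\in S(t)$, which is impossible. So the supremum in \eqref{formula} is at most $\xi$.

Now let $\eta<\xi$. The values $V_t(\xi),W_t(\xi)$ are finite and $(V_t+W_t)(\xi)\le(V_t+W_t)(\eta)$. Hence there is $p\in\R$ with
\[
V_t(\xi)-V_t(\eta)\le p(\xi-\eta)\le W_t(\eta)-W_t(\xi),
\]
also when $V_t(\eta)$ or $W_t(\eta)$ is infinite. Each of $V_t-p\,\cdot$ and $W_t+p\,\cdot$ is then finite at $\xi$ and no larger at $\xi$ than at $\eta$. Its greatest minimizer is therefore at least $\eta$. Letting $\eta\uparrow\xi$ proves the formula for $x^+$. The formula for $x^-$ is symmetric.

(b) If two functions have a common minimizer, then the minimizers of their sum are exactly the common ones. This gives the first claim. Let $t\in D$. The sum of the convex functions $V_t,W_t$ is constant on $S(t)$. So they are affine there, with slopes $q(t)$ and $-q(t)$, say. A convex function which is constant on a nondegenerate segment attains its minimum there. Thus the intersection is nonempty for $p=q(t)$. Conversely, if it is nonempty for some $p$, then $V_t-p\,\cdot$ is constant on $S(t)$, whence $p=q(t)$.

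(c) Choose optimal controls $u^\pm$ for $x^\pm$, and put $L^\pm=L(\cdot,x^\pm,u^\pm)$. The functions
\[
z^\pm(t):=V_t(x^\pm(t))=g_0(x^\pm(t_0))+\int_{t_0}^tL^\pm
\]
are absolutely continuous. For $t\in D$ and $\xi\in S(t)$ we have $V_t(\xi)=q(t)\xi+b(t)$, where $q=(z^+-z^-)/(x^+-x^-)$ and $b=z^--qx^-$. Both are locally absolutely continuous on the relatively open set $D$. We claim that, for a.e.\ $t\in D$,
\begin{equation}\label{HJ}
\dot q(t)\xi+\dot b(t)+H(t,\xi,q(t))=0\quad\text{for all }\xi\in S(t).
\end{equation}

Let $U_0$ be a countable dense subset of $U$. Take $t\in D$, $t<T$, at which $q,b$ are differentiable, and which is a Lebesgue point of $\kappa$, $f(\cdot,\xi,u')$, and $L(\cdot,\xi,u')$ for all rational $\xi\in O$ and all $u'\in U_0$. Let $\xi$ be rational and interior to $S(t)$. The trajectory $y$ with $y(t)=\xi$ and constant control $u'\in U_0$ satisfies $y(s)\in S(s)$ for $s>t$ close to $t$. Therefore
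\[
q(s)y(s)+b(s)\le q(t)\xi+b(t)+\int_t^sL(r,y(r),u')\,dr.
\]
Differentiating at $s=t$ gives $\dot q\xi+\dot b+\mathcal H(t,\xi,q,u')\le0$. By density, ``$\le$'' holds in \eqref{HJ}. On the other hand, for rational $\nu\in[0,1]$, the trajectory $x_\nu=(1-\nu)x^-+\nu x^+$ is optimal with some control $u_\nu$. Thus $qx_\nu+b=g_0(x_\nu(t_0))+\int_{t_0}^{\cdot}L(s,x_\nu,u_\nu)\,ds$ on $D$. Differentiation gives $\dot qx_\nu+\dot b+\mathcal H(t,x_\nu,q,u_\nu)=0$ a.e.\ on $D$. By density, ``$\ge$'' holds in \eqref{HJ} as well.

Condition (i) is clearly necessary. Let $(x,u)$ be a feasible process satisfying it. Put
\[
\Delta(t)=V_t(x(t))-z^+(t),\qquad\Lambda=L(\cdot,x,u)-L^+,
\]
and, on $D$, put $e=H(\cdot,x,q)-\mathcal H(\cdot,x,q,u)\ge0$. Since $|\Delta|\le|z^+-z^-|$, the function $\Delta$ is continuous on $I$ and vanishes outside $D$. By \eqref{HJ}, $\dot\Delta=\Lambda-e$ a.e.\ on $D$. Integrate this over compact subsegments exhausting a component of $D$, and sum over the components. The result is
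\[
\int_D\Lambda=\Delta(T)-\Delta(t_0)+\int_De.
\]
Here $\Delta(t_0)=g_0(x(t_0))-g_0(x^+(t_0))$. Since $V_T+g_1$ is constant on $S(T)$, we also have $\Delta(T)=g_1(x^+(T))-g_1(x(T))$. Consequently,
\[
J(x,u)-J(x^+,u^+)=\int_De+\int_{I\setminus D}\Lambda.
\]
Almost everywhere on $I\setminus D$, we have $x=x^+$ and $\dot x=\dot x^+$. The process $(x^+,u^+)$ satisfies (iii), for otherwise (F1) would give a cheaper control with the same trajectory. Both integrands are thus nonnegative. They vanish a.e.\ exactly when (ii) and (iii) hold.
\end{proof}

For a smooth Hamiltonian, the forward reflected extremals form an ordered family with one parameter, regardless of the number of boundary arcs.

\begin{Corollary}
In addition to {\rm (A1)--(A4)}, let $g_0=\iota_{\{x_0\}}$ and $g_1=g+\iota_{K(T)}$, with $g$ convex and differentiable on $\R$. Suppose that $G(t,\cdot,\cdot)$ is single-valued and, for each $R>0$, Lipschitz on $O\times[-R,R]$ with a constant integrable in $t$. Then for each $\theta\in\R$ there is exactly one forward reflected extremal $(X_\theta,P_\theta)$ on $I$ with $P_\theta(t_0)=\theta$. Both components are continuous and nondecreasing in $\theta$. The optimal terminal states are exactly the values $X_\theta(T)$ at the roots of the monotone equation
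\[
P_\theta(T)+g'(X_\theta(T))=0.
\]
\end{Corollary}

\begin{proof}
Estimate \eqref{bound} bounds $P$ a priori. By \eqref{Lip}, Picard's iteration and Gronwall's inequality give existence, uniqueness, and continuous dependence, from any initial time. Let $\theta>\theta'$. By Lemma~\ref{monotone}, $X_\theta-X_{\theta'}$ and $P_\theta-P_{\theta'}$ never have opposite signs. Their sum is positive at $t_0$. If it vanishes at some time, then both differences vanish, and the two extremals coincide from then on. So both differences stay nonnegative. Finally, $\xi\in S(T)$ if and only if $-g'(\xi)\in\partial V_T(\xi)$, and Proposition~\ref{flow} applies.
\end{proof}

\subsection{Explicit Synthesis}

When the adjoint equation does not involve the state, the two Cauchy problems can be solved directly.

\begin{Theorem}\label{Thm-closed}
Assume {\rm (A1)--(A4)}, with $f=f(t,u)$ and $L=L_0(t,u)-c(t)x$. Put $C(t)=\int_t^Tc$ and $H_0(t,p)=\max_{u\in U}[pf(t,u)-L_0(t,u)]$. For $\theta\in\R$, define
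\begin{align*}
[v^-_\theta(t),v^+_\theta(t)]&=\partial_pH_0(t,\theta+C(t)),\\
[\xi^-_\theta,\xi^+_\theta]&=\argmin\big(g_0-(\theta+C(t_0))\,\cdot\big),\\
[\eta^-_\theta,\eta^+_\theta]&=\argmin(g_1+\theta\,\cdot).
\end{align*}
Then, with $\Gamma$ and $\Gamma^*$ given by \eqref{Gamma} and \eqref{Gamma*},
\begin{align*}
x^-(t)&=\inf_{\theta\in\R}\max\big\{\Gamma(\xi^-_\theta,v^-_\theta)(t),\ \Gamma^*(\eta^-_\theta,v^+_\theta)(t)\big\},\\
x^+(t)&=\sup_{\theta\in\R}\min\big\{\Gamma(\xi^+_\theta,v^+_\theta)(t),\ \Gamma^*(\eta^+_\theta,v^-_\theta)(t)\big\}.
\end{align*}
If the initial state is fixed and, for each $\theta$, $v^-_\theta=v^+_\theta$ a.e., then the optimal trajectory is unique.
\end{Theorem}

\begin{proof}
Here $H=c(t)x+H_0(t,p)$. So every reflected extremal has $P=\theta+C$ for a constant $\theta$. For a given $\theta$, the velocity $v$ is any measurable function between $v^-_\theta$ and $v^+_\theta$. The starting point is any point of $[\xi^-_\theta,\xi^+_\theta]$ in the forward case, and of $[\eta^-_\theta,\eta^+_\theta]$ in the backward case. By the monotonicity of $\Gamma$ and $\Gamma^*$,
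\[
F^\pm(t,\theta+C(t))=\Gamma(\xi^\pm_\theta,v^\pm_\theta)(t),\qquad B^\pm(t,\theta+C(t))=\Gamma^*(\eta^\pm_\theta,v^\mp_\theta)(t).
\]
Substitute these into \eqref{formula}. Under the last hypothesis, every $F(t,p)$ is a singleton, and Theorem~\ref{Thm-main}(b) gives uniqueness.
\end{proof}

In particular, consider the following extension of \eqref{FP3}:
\begin{equation}\label{linear}
f=-a(t)u,\quad L=-c(t)x-d(t)u,\quad U=[-1,1],\quad g_0=\iota_{\{x_0\}},\quad g_1=\iota_{K(T)}.
\end{equation}
Here $a>0$, $c$, and $d$ are arbitrary integrable functions, $O$ is bounded, and a feasible process is assumed to exist. Put $\sigma=d/a-C$. Then $H_0(t,\theta+C(t))=a(t)|\theta-\sigma(t)|$, so
\[
v^\pm_\theta(t)=\begin{cases}a(t),&\sigma(t)<\theta,\\ \pm a(t),&\sigma(t)=\theta,\\ -a(t),&\sigma(t)>\theta,\end{cases}
\qquad
[\eta^-_\theta,\eta^+_\theta]=\begin{cases}\{\beta(T)\},&\theta<0,\\ K(T),&\theta=0,\\ \{\alpha(T)\},&\theta>0.\end{cases}
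\]
Suppose that every level set of $\sigma$ is Lebesgue null, and write $v_\theta$ for $v^\pm_\theta$. Then \eqref{linear} has exactly one local solution, controls being identified a.e. By Theorem~\ref{Thm-main}(b), its trajectory $x^*$ satisfies
\begin{equation}\label{meet}
x^*(t)=\Gamma(x_0,v_\theta)(t)\quad\text{if this value equals }\Gamma^*(\eta,v_\theta)(t)\text{ for some }\eta\in[\eta^-_\theta,\eta^+_\theta].
\end{equation}

\begin{Example}\label{abnormal}
In \eqref{linear}, take $I=[0,1]$, $K(t)=[-1,1]$, $x_0=1$, $a=1$, $c=0$, and $d(t)=\sigma(t)=-t^{-1/2}$. For $t>0$, apply \eqref{meet} with $\theta=\sigma(t)$ and $\eta=1$. This gives $x^*(t)=1$, so the optimal control is $0$. A normal form of the maximum principle would require an adjoint function $p$ of bounded variation such that $u=0$ maximizes $(d(t)-p(t))u$ over $[-1,1]$ a.e. Then $p=d$ a.e., which is impossible since $d$ is essentially unbounded.
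\end{Example}

We now return to $(FP_3)$. In \cite{HYY2}, local solutions are defined through the Mayer reformulation. That notion agrees with ours, since $u=-\dot x/a$ makes the accumulated cost depend continuously on $x$ in $W^{1,1}$.

\begin{Theorem}\label{Thm-FP3}
Let $a>\lambda>0$, $T>t_0\ge0$, and $|x_0|\le1$. Put $\rho=\frac1\lambda\ln\frac a{a-\lambda}$, $\mu(t)=\min\{1,\,x_0+a(t-t_0)\}$, and
\[
\tau=\max\Big\{t_0,\ \ T-\rho,\ \ T-\frac2a,\ \ \frac12\Big(T+t_0-\frac{1+x_0}a\Big)\Big\}.
\]
Then $(FP_3)$ has exactly one local solution. It is global and is given by $\bar u=-\dot{\bar x}/a$ and
\[
\bar x(t)=\begin{cases}\mu(t),&t\in[t_0,\tau],\\ \mu(\tau)-a(t-\tau),&t\in(\tau,T].\end{cases}
\]
\end{Theorem}

\begin{proof}
The problem has the form \eqref{linear} with $c=d=e^{-\lambda t}$ and $K(t)=[-1,1]$. The function
\[
\sigma(t)=a^{-1}e^{-\lambda t}-\lambda^{-1}\big(e^{-\lambda t}-e^{-\lambda T}\big)
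\]
is strictly increasing on $\R$ and vanishes at $T-\rho$. So there is a unique local solution, which is global. We show that its trajectory $x^*$ equals $\bar x$.

The function $s\mapsto\mu(s)-a(T-s)$ is strictly increasing on $\R$. It equals $-1$ at the larger of the last two numbers in the definition of $\tau$. Hence $\bar x$ is feasible, and
\begin{equation}\label{end}
\tau>\max\{t_0,T-\rho\}\quad\Longrightarrow\quad\bar x(T)=-1.
\end{equation}
Put $\bar\theta=0$ if $\tau=t_0$, and $\bar\theta=\sigma(\tau)$ otherwise. In both situations, $v_{\bar\theta}=a$ on $[t_0,\tau)$ and $v_{\bar\theta}=-a$ on $(\tau,T]$. Thus $\bar x=\Gamma(x_0,v_{\bar\theta})$. By \eqref{end}, either $\bar\theta=0$, or $\bar\theta>0$ and $\bar x(T)=-1$. So $\eta=\bar x(T)$ is allowed in \eqref{meet}. It follows that $x^*=\bar x$ on every segment $[t,T]$ on which $\dot{\bar x}=v_{\bar\theta}$ a.e., and in particular on $[\tau,T]$. Let $t_1=t_0+(1-x_0)/a$.

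{\bf Case 1:} $t_1\ge\tau$. Then $\dot{\bar x}=v_{\bar\theta}$ a.e.\ on $I$, and we are done.

{\bf Case 2:} $t_1<\tau$. Let $t\in[t_1,\tau)$ and $\theta=\sigma(t)$. Then
\[
\Gamma(x_0,v_\theta)(t)=1,\qquad\Gamma^*(\eta,v_\theta)(t)=\min\{1,\ \eta+a(T-t)\}.
\]
If $\theta\le0$, we may take $\eta=1$, and the two values agree. If $\theta>0$, then $\tau>t>T-\rho$, and \eqref{end} gives $a(T-\tau)=2$. The two values then agree for $\eta=-1$. By \eqref{meet}, $x^*=1$ on $[t_1,\tau)$. The only feasible way to reach $1$ at time $t_1$ is to follow $\mu$. Hence $x^*=\bar x$ on $I$.
\end{proof}

\begin{Remark}\label{correction}
For $\rho\ge2/a$, Theorem~\ref{Thm-FP3} agrees with \cite[Theorem~3.8]{HYY2}. For $\rho<2/a$, it removes the alternatives left in \cite[Theorems~3.9--3.13]{HYY2} and shows that those lists are incomplete. Indeed, if also $T-t_0>\rho+(1-x_0)/a$, then the solution stays at the upper bound on $[t_1,T-\rho]$ and ends at $1-a\rho>-1$. No trajectory of this shape is listed there.

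This can be checked directly. Let $a=2$, $\lambda=1$, $x_0=1$, $t_0=0$, and $T=2$. For $r\in[0,1]$, the process that stays at $1$ until time $2-r$ and then descends with slope $-2$ has cost $e^{-2}(e^r-2r)-1$. This is least at $r=\rho=\ln2$, whereas \cite[Theorem~3.12(g)]{HYY2} gives $r=1$.

Problem $(FP_3)$ by itself can also be solved by integration by parts and a most rapid approach argument in the spirit of \cite{SS}. That route uses the monotonicity of $\sigma$, which Theorems~\ref{Thm-main} and~\ref{Thm-closed} do not require.
\end{Remark}

\section{Conclusions}\label{conclusions}

For scalar convex problems satisfying (A1)--(A4), all optimal processes have been described through two families of reflected Cauchy problems. The description needs neither the measure multiplier nor the junction times. It is in closed form for the class in Theorem~\ref{Thm-closed}, and it yields the unique solution of the example of \cite{HYY2} for all admissible values of the five parameters.

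The order of the real line is used in \eqref{clip} and in Lemma~\ref{monotone}, and convexity is used throughout. Problems with several state variables, nonconvex data, or unbounded controls are not covered by our results.

\end{document}
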